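# The Cost of a Context Invariant Prior in Minimax Prediction

Claude

*Autonomous unpublished manuscript*

**Summary**

Prediction of $M$ future observations from $N$ past ones is studied for independent sampling under the Kullback–Leibler risk. Latent information priors lead to minimax predictive densities, but they change with the context $(N,M)$. We determine the worst-case cost of using one prior in all contexts with $N+M\le n$. For every compact submodel of a multinomial model, a single prior has risk at most $60\log n$ times the sum of the minimax risk and $1/n$ in all these contexts. The main result is that the order $\log n$ cannot be improved, even for one-step prediction. Finite models, on alphabets growing with $n$, are constructed in which every prior on the model that defines a predictive density loses a factor of this order at some sample size. Limits of Bayesian predictive densities do no better. Consequently, there is a countable model on a countable alphabet whose one-step minimax risk tends to zero at a rate that no such prior attains.

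## 1 Introduction

Let $\mathcal Z$ be a finite set, and let $\Theta$ be a compact set of probability densities $p(z|\theta)$ on $\mathcal Z$. The observations $z_1,z_2,\dots$ are independent draws from $p(z|\theta)$. In the *context* $(N,M)$, where $N\ge0$ and $M\ge1$, we observe $x=z^N=(z_1,\dots,z_N)$ and predict $y=(z_{N+1},\dots,z_{N+M})$. The risk of a predictive density $q(y;x)$ and the minimax risk are
$$
R_{N,M}(\theta,q)=\sum_{x,y}p(x,y|\theta)\log\frac{p(y|\theta)}{q(y;x)},\qquad 
V_{N,M}=\inf_q\sup_{\theta\in\Theta}R_{N,M}(\theta,q). \tag{1}
$$
We write $R_N$ and $V_N$ when $M=1$.

For a prior $\pi$ on $\Theta$, put $p_\pi(\cdot)=\int p(\cdot|\theta)\,d\pi(\theta)$. Given a horizon $n$, we call $\pi$ *full* if $p_\pi(z^n)>0$ whenever $p(z^n|\theta)>0$ for some $\theta$. For a full prior and $N+M\le n$, the Bayesian predictive density $p_\pi(y|x)$ is defined for all possible data. Its risk is denoted by $R_{N,M}(\theta,\pi)$.

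Komaki (2011, Theorem 2 and its proof) showed that $V_{N,M}$ is the maximum over priors of the conditional mutual information between $\theta$ and $y$ given $x$. He called the maximizers latent information priors, and obtained a minimax predictive density as a limit along priors converging to one of them. His numerical examples show a strong dependence on $(N,M)$, which he took as a reason to give up context invariance in the sense of Dawid (1983).

We ask how much of this theorem survives if context invariance is kept. Define
$$
\kappa_n=\sup_{\mathcal Z,\Theta}\ \inf_{\pi\text{ full}}\ \max_{N+M\le n}\ 
\frac{\sup_{\theta}R_{N,M}(\theta,\pi)}{V_{N,M}+1/n}.
$$
The term $1/n$ prevents exponentially small risks from determining the answer. We prove that
$$
\kappa_n\asymp\log n\qquad(n\to\infty).
$$

The lower bound is our main result, and it uses only $M=1$. A forecaster who may change the prior with $N$, and take limits, is exactly minimax at every step. A forecaster who updates one prior by Bayes' rule can be forced to lose an unbounded factor.

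Several earlier studies concern a prior that is fixed across sample sizes.

- For location families, Liang and Barron (2004) obtained exact minimaxity from one improper prior.
- For the Bernoulli model, the best symmetric beta prior has maximum one-step risk asymptotic to $0.50922\ldots/N$ (Krichevskiy, 1998), while the minimax risk is asymptotic to $1/(2N)$ (Braess and Sauer, 2004). Bondaschi and Gastpar (2026) studied this comparison for longer future samples. Komaki (2012) found a Dirichlet prior that is minimax to second order on growing interior subsets of the simplex. These results concern constants and higher order terms.
- Compton et al. (2026) showed that Bayesian averaging with the uniform prior can depend suboptimally on the confidence level.

The closest work is Ryabko (2019). For any class of processes on a finite alphabet, he showed that one prior matches the cumulative risk of any given predictor up to an additive $O(\log n)$. He also gave a class of deterministic sequences for which the additive loss of every prior is unbounded, although it may grow arbitrarily slowly. Our lower bound is multiplicative, concerns a single step, holds for independent and identically distributed observations, and is of the optimal order. To our knowledge, it was not known whether every such model admits a prior whose maximum one-step risk is $O(V_N)$.

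In section 2, we prove the upper bound. In section 3, we construct the models and prove the lower bound. In section 4, we discuss the scope of the results.

## 2 A prior for all contexts

In this section, the model and the horizon $n\ge2$ are fixed. Let $\mathcal P$ be the set of priors on $\Theta$, which is compact in the weak topology. For $\pi\in\mathcal P$, put
$$
I_t(\pi)=\inf_q\int R_t(\theta,q)\,d\pi(\theta).
$$
The infimum is attained by the Bayesian predictive density (Aitchison, 1975), and equals the conditional mutual information between $\theta$ and $z_{t+1}$ given $z^t$. Komaki's theorem gives $V_t=\max_\pi I_t(\pi)$. Both $I_t(\pi)$ and $V_t$ are nonincreasing in $t$, since a predictive density may ignore an observation.

We need three lemmas. The first is a standard use of the chain rule; compare Yang and Barron (1999).

**Lemma 1.** If $N\le t<N+M$, then $(t-N+1)V_t\le V_{N,M}$. Hence, for every $v>0$,
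$$
\#\{t: N\le t<N+M,\ V_t>v\}\le \frac{V_{N,M}}{v},\qquad 
\sum_{t=N}^{N+M-1}V_t\le(1+\log M)V_{N,M}. \tag{2}
$$

*Proof.* Choose $\pi$ with $I_t(\pi)=V_t$. By the chain rule, its Bayes risk in the context $(N,M)$ is $\sum_{r=N}^{N+M-1}I_r(\pi)$. This is at least $(t-N+1)V_t$ and at most $V_{N,M}$. For the first part of (2), apply this inequality to the largest $t$ in the set. For the second, divide by $t-N+1$ and sum over $t$. $\square$

The next lemma is a martingale maximal inequality. It is in the spirit of those of Dubins and Schwarz (1988) for the second moment and Harremoës (2008) for information divergence.

**Lemma 2.** For every full prior $\pi$ and $0\le r<n$,
$$
\int\max_{r\le t<n}R_t(\theta,\pi)\,d\pi(\theta)\le 2I_r(\pi).
$$

*Proof.* Let $\theta$ have distribution $\pi$. Fix $z\in\mathcal Z$, and put $Y=p(z|\theta)$ and $Q_t=E[Y|z^t]$. The function $\ell(u,v)=u\log(u/v)-u+v$ is nonnegative and convex in $v$. For every nonnegative function $v$ of $z^t$,
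$$
E[\ell(Y,v)|z^t]=E[\ell(Y,Q_t)|z^t]+\ell(Q_t,v)\ge E[\ell(Y,Q_t)|z^t]. \tag{3}
$$
Let $H_t=\max(Q_r,\dots,Q_t)$. Then $H_t$ equals either $H_{t-1}$ or $Q_t$, and $z^t$ determines which. By (3), $E\ell(Y,H_t)\le E\ell(Y,H_{t-1})$. Therefore $E\ell(Y,H_{n-1})\le E\ell(Y,Q_r)$.

The same argument applies to the running minimum. Every $Q_t$ lies between the final minimum and the final maximum, so convexity and nonnegativity give
$$
E\max_{r\le t<n}\ell(Y,Q_t)\le2E\ell(Y,Q_r).
$$
The sum of $\ell(Y,Q_t)$ over $z$ is the Kullback–Leibler loss at time $t$. Summing the last inequality over $z$ proves the lemma. $\square$

**Lemma 3.** Put $G(\theta,\pi)=\max_{0\le t<n}\{R_t(\theta,\pi)-V_t\}_+$. For every full prior, $\int G(\theta,\pi)\,d\pi(\theta)\le\log(n+1)$.

*Proof.* We use the usual bound for a component of a mixture. Partition $\{G>0\}$ into Borel sets $B_0,\dots,B_{n-1}$ such that $G=R_t-V_t$ on $B_t$. If $w_t=\pi(B_t)>0$, let $\pi_t$ be $\pi$ conditioned on $B_t$. Since $p_\pi\ge w_tp_{\pi_t}$, the chain rule gives
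$$
\begin{aligned}
\int R_t(\theta,\pi)\,d\pi_t-I_t(\pi_t)
&=\sum_{z^{t+1}}p_{\pi_t}(z^{t+1})\log\frac{p_{\pi_t}(z_{t+1}|z^t)}{p_\pi(z_{t+1}|z^t)}\\
&\le\sum_{z^{t+1}}p_{\pi_t}(z^{t+1})\log\frac{p_{\pi_t}(z^{t+1})}{p_\pi(z^{t+1})}\le\log\frac1{w_t}.
\end{aligned}
$$
As $I_t(\pi_t)\le V_t$, we obtain $\int G\,d\pi\le\sum_tw_t\log(1/w_t)\le\log(n+1)$. $\square$

We pass from averages to suprema by the inequality of Fan (1972). Let $K$ be a nonempty compact convex subset of a Hausdorff topological vector space. If $\Phi:K\times K\to\mathbb R$ is lower semicontinuous in its first argument and concave in its second, then
$$
\min_{\nu}\sup_{\nu'}\Phi(\nu,\nu')\le\sup_\nu\Phi(\nu,\nu).
$$

**Theorem 1.** For every compact model on a finite set and every $n\ge2$, there is a full prior $\pi$ such that
$$
R_{N,M}(\theta,\pi)\le 60\,(\log n)\left(V_{N,M}+\frac1n\right)
$$
for all $\theta\in\Theta$ and all contexts with $N+M\le n$.

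*Proof.* Put $L=\lceil2\log_2n\rceil$. For $0\le k\le L$, define
$$
\mathcal T_k=\{0\le t<n:V_t\le2^{-k}\},\qquad F_k(\theta,\pi)=2^k\max_{t\in\mathcal T_k}R_t(\theta,\pi),
$$
where an empty maximum is zero. Lemma 2 with $r=\min\mathcal T_k$ gives $\int F_k\,d\pi\le2$. Thus $F=G+\sum_kF_k$ is nonnegative, and every full prior satisfies
$$
\int F(\theta,\pi)\,d\pi(\theta)\le B:=\log(n+1)+2(L+1).
$$

Fix a full prior $\mu$, which exists because $\mathcal Z^n$ is finite. Put $\pi_\nu=(\mu+\nu)/2$ for $\nu\in\mathcal P$. The probabilities $p_{\pi_\nu}(z^t)$ of all possible sequences with $t\le n$ are bounded away from zero. Hence $F(\theta,\pi_\nu)$ is jointly continuous on $\Theta\times\mathcal P$.

The function $\Phi(\nu,\nu')=\int F(\theta,\pi_\nu)\,d\nu'(\theta)$ is therefore continuous in $\nu$ and linear in $\nu'$. Since $\nu\le2\pi_\nu$, we have $\Phi(\nu,\nu)\le2B$. Fan's inequality provides a full prior $\pi=\pi_\nu$ with $F(\theta,\pi)\le2B$ for all $\theta$.

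Write $R_{N,M}(\theta,\pi)=\sum_{t=N}^{N+M-1}R_t(\theta,\pi)$, and split the sum according to $V_t$. By (2):

- the terms with $V_t>1$ contribute at most $(1+\log n+G)V_{N,M}$;
- for $k<L$, the terms with $2^{-k-1}<V_t\le2^{-k}$ contribute at most $2F_kV_{N,M}$;
- the remaining terms contribute at most $n2^{-L}F_L\le F_L/n$.

The total is at most $(1+\log n+4B)(V_{N,M}+1/n)$. Finally, $1+\log n+4B\le60\log n$ for $n\ge2$. $\square$

## 3 Models in which every prior fails

In this section, we show that the order $\log n$ in Theorem 1 is necessary.

The idea is to arrange classes of parameters in a tree in which each inner vertex has $m$ children. Good prediction at the $c$-th of $m$ sample sizes forces the $c$-th child of a vertex to have at least about $2/m$ of the mass of that vertex. The mass must then double at each level. Two further sample sizes force the leaves to have at most about $m^3$ times the mass of the root. These requirements are incompatible when the depth is $4\log_2m$.

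Throughout, $m$ is a sufficiently large integer. Asymptotic notation refers to $m\to\infty$ and is uniform in all other variables. Put
$$
h=\lceil2\log_2m\rceil,\qquad T=2^{4m},\qquad A=(e^h/2)^h,
$$
and define the rates
$$
s_0=2^{-m},\quad g_0=\frac{(h+1)\sqrt m}{T},\qquad\quad 
s_c=2^{-2m-c},\quad g_c=\frac{\sqrt m}{T}\quad(1\le c\le m).
$$
We use the $m+2$ sample sizes
$$
N'=T,\qquad N''=T+\lceil2^m\log(A^2m^3)\rceil,\qquad N_c=T+h/s_c\quad(1\le c\le m). \tag{4}
$$
They are distinct integers in $[T,2T)$.

**The parameter space.** A parameter is a binary vector whose coordinates are divided into blocks. There is one block, called $0$, of color $0$. For $1\le d\le2h$ and $1\le c\le m$, there is a block $(d,c)$ of color $c$. A block of color $c$ has $J_c$ coordinates, where
$$
J_0=\lceil Am\,e^{s_0T}\rceil,\qquad J_c=\lceil(m/2)e^{s_cN_c}\rceil\quad(1\le c\le m).
$$
A block used as a subscript stands for its color.

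The following sets of blocks, in which the letters $c_d$ range over $\{1,\dots,m\}$, are called *patterns*.

- A *word* is a set $\{(1,c_1),\dots,(k,c_k)\}$ with $0\le k\le2h$. It is *complete* if $k=2h$.
- A *link* is a set $\{0,(h+1,c_{h+1}),\dots,(2h,c_{2h})\}$.

A coordinate equal to $1$ is called a *mark*. For a pattern $S$, let $\Theta_S$ consist of the vectors with no mark in the blocks of $S$ and exactly one mark in each other block. Thus $|\Theta_S|=\prod_{\beta\notin S}J_\beta$. The parameter space is $\Theta=\bigcup_S\Theta_S$.

**The observations.** One observation has an entry in $\{0,1,*\}$ for each coordinate, and its entries are independent. For a coordinate $j$ of color $c$, the entry equals $\theta_j$ with probability
$$
\delta_c=1-e^{-s_c-g_c}\ \text{ if }\theta_j=0,\qquad \gamma_c=1-e^{-g_c}\ \text{ if }\theta_j=1,
$$
and equals $*$ otherwise. We have $\delta_c=(1+o(1))s_c$ and $\gamma_c\le g_0$. One observation reveals all of $\theta$ with positive probability. Hence a prior is full if and only if it is positive at every point.

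For a sample size $N\in[T,2T)$, call a coordinate *hidden* if its entry is $*$ in all $N$ observations. Under each $\theta$, different coordinates are hidden independently. Put
$$
b=e^{-N\sqrt m/T},\qquad b_c=e^{-g_cN},\qquad \lambda_c=\lambda_c(N)=J_ce^{-s_cN}.
$$
Then $e^{-2\sqrt m}\le b\le e^{-\sqrt m}$, $b_0=b^{h+1}$, and $b_c=b$ for $c\ge1$. A mark of color $c$ is hidden with probability $b_c$. An unmarked coordinate of color $c$ is hidden with probability $b_c\lambda_c/J_c$.

Write $\doteq$ for equality up to a factor $1+O(h^22^{-m})$. A product of $O(h)$ such factors is $1+o(1)$. The definitions give, for $c\ge1$,
$$
\lambda_c(N_c)\doteq\frac m2,\qquad 
\lambda_c(N')\doteq\lambda_c(N'')\doteq mA^{1/h},\qquad 
\lambda_0(N')\doteq Am,\qquad 
\lambda_0(N'')\doteq\frac1{Am^2}. \tag{5}
$$
In particular, $\lambda_c(N)\le2Am$ for all colors and all $N\ge T$. The expected number of hidden coordinates is therefore at most
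$$
\tau=(2hm+1)(1+2Am)\,b=b\,e^{O(h^2)}.
$$
By independence and the union bound, the probability that at least $k$ coordinates are hidden is at most $\tau^k$. Since $h^3=o(\sqrt m)$,
$$
h\tau=o(1),\qquad \tau^{h+1}=o(b^h),\qquad b_0(1+\lambda_0)=o(b^h). \tag{6}
$$

We say that a pattern $S''$ is *between* $S$ and $S'$ if $S\triangle S''\subset S\triangle S'$.

**Lemma 4.**

1) A link $S$ and a word $S'$ satisfy $|S\triangle S'|\ge h+1$. Equality holds exactly when $S'$ is empty, or is a complete word whose last $h$ letters are those of $S$. We then call $S$ and $S'$ *partners*.

2) No third pattern lies between two partners.

3) For each pattern $S$ and color $c\ge1$, there are at most two blocks $\beta$ of color $c$ such that $S\triangle\{\beta\}$ is a pattern.

*Proof.* 1) If $S'$ has length $k$, then $|S\triangle S'|=h+1+k-2|S\cap S'|$ and $|S\cap S'|\le(k-h)_+$. The assertion follows from $0\le k\le2h$.

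2) A pattern $S''$ between partners satisfies $|S\triangle S''|+|S''\triangle S'|=h+1$. It is either a word or a link, so by 1) one summand is at least $h+1$. The other summand is zero.

3) Distinct links differ in at least two blocks. By 1), two patterns differing in one block are therefore words. The only possible changes are deleting the last letter and appending the letter $c$. $\square$

Put $u=s_0b_0(mb)^h$. Evaluating $b$ and $u$ at the sample size in question, define
$$
v(N')=Au,\qquad v(N'')=u/m,\qquad v(N_c)=s_cb.
$$
The first two values are at least $2^{-m-o(m)}$, and the others are at least $2^{-3m-o(m)}$. Hence, for all sample sizes in (4),
$$
v(N)\ge T^{-4/5},\qquad g_0=o(v(N)). \tag{7}
$$

**Lemma 5.** For the sample sizes in (4), $V_N=O(v(N))$. Moreover, $V_0\le2^{-m/2}$.

*Proof.* A parameter has positive likelihood exactly when it agrees with all revealed coordinates. Call a coordinate *doubtful* if two such parameters differ there. A doubtful coordinate is hidden.

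We predict the entries of the next observation independently. For a coordinate that is not doubtful, we use its known distribution. For a doubtful coordinate of color $c$, we give the symbols $0,1,*$ the probabilities
$$
r_c\delta_c,\quad\gamma_c,\quad1-r_c\delta_c-\gamma_c,\qquad\text{where } r_c=\min(1,\lambda_c).
$$
Since $\delta_c+\gamma_c\le1/2$, the divergence for this entry is at most $2r_c\delta_c$ if $\theta_j=1$. It is at most $\delta_c\log(1/r_c)+2\gamma_c$ if $\theta_j=0$.

Fix $\theta\in\Theta_S$. Let $\omega_\beta$ be the maximum, over $j$ in block $\beta$, of the probability that $j$ is doubtful given that it is hidden. Summing over the coordinates gives
$$
R_N(\theta,q)\le\sum_\beta\omega_\beta\, b_\beta\,\delta_\beta\,\varphi(\lambda_\beta)+2g_0\tau, \tag{8}
$$
where $\varphi(\lambda)=2$ for $\lambda\ge1$ and $\varphi(\lambda)=\lambda\{2+\log(1/\lambda)\}$ for $\lambda<1$. Note that $\varphi(\lambda)\le2\min(1,\sqrt\lambda)$. By (7), the last term of (8) is $o(v(N))$.

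First let $N=N_c$. If $S\triangle\{\beta\}$ is not a pattern, a coordinate of $\beta$ can be doubtful only when some other coordinate is hidden. In that case $\omega_\beta\le\tau$. By Lemma 4, the sum of $\omega_\beta$ over the blocks of any one positive color is at most $2+2h\tau\le3$. The colors $c,\dots,m$ thus contribute $O(s_cb)$ to (8).

For $1\le k<c$, we have $s_{c-k}(N_c-N_{c-k})=h(2^k-1)$. Since $m\le e^h$,
$$
\lambda_{c-k}(N_c)\le m\,e^{-h(2^k-1)}\le e^{-h(2^k-2)}.
$$
The colors $1,\dots,c-1$ therefore contribute at most
$$
O(s_cb)\sum_{k\ge1}2^ke^{-h(2^{k-1}-1)}=O(s_cb).
$$
Block $0$ contributes $o(s_cb)$, because $\lambda_0(N_c)\le2Am\exp(-2^m)$. Hence $V_{N_c}=O(v(N_c))$.

Next let $N=N'$ or $N''$. The blocks of positive color contribute at most $4hmb\delta_1=o(2^{-2m})=o(v(N))$. It remains to bound $\omega_0$. Suppose that a coordinate $j$ of block $0$ is doubtful. Then some $\theta'\in\Theta_{S'}$ differs from $\theta$ at $j$, and differs from it only at hidden coordinates. There are three cases, and the probabilities below are conditional on $j$ being hidden.

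- *$S$ and $S'$ are of the same kind.* They must be words, and the mark of block $0$ has moved. A second coordinate of block $0$ is then hidden, which has probability at most $b_0(1+\lambda_0)$.
- *They are of different kinds and are not partners.* At least $h+1$ coordinates outside block $0$ are hidden, which has probability at most $\tau^{h+1}$.
- *They are partners.* Each block $\beta\ne0$ of $S'\setminus S$ has its mark hidden, which has probability $b$. Each block $\beta\ne0$ of $S\setminus S'$ contains a hidden coordinate, which has probability at most $b\lambda_\beta$.

In the third case, $S'$ either adds $h$ blocks of positive color to $S$ or removes $h$ of them. There are at most $m^h$ partners of the first type and at most one of the second. By (5) and (6),
$$
\omega_0\le o(b^h)+(mb)^h+(1+o(1))A(mb)^h\le3A(mb)^h.
$$
Block $0$ thus contributes $O(Au\,\varphi(\lambda_0))$. At $N'$, this is $O(Au)$. At $N''$, we have $\varphi(\lambda_0)=O(h^2/(Am^2))$, and the contribution is $O(uh^2/m^2)=O(u/m)$. This proves the first assertion.

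For $N=0$, predict the entries independently, giving the symbols $0$ and $1$ the probabilities $\delta_c$ and $\gamma_c/J_c$. An unmarked coordinate costs at most $2\gamma_c/J_c$, and a mark costs at most $\gamma_c\log J_c+2\delta_c$. Since $\log J_c=O(s_cT)$, each of the $2hm+1$ blocks costs $O(h\sqrt m\,s_0)$. The total is at most $2^{-m/2}$. $\square$

We now bound the risk of Bayesian predictive densities from below. For a full prior $\pi$ and patterns $S,S'$, define
$$
a(S)=|\Theta_S|\min_{\theta\in\Theta_S}\pi(\theta)>0,\qquad 
W(S,S')=\prod_{\beta\in S\triangle S'}b_\beta\prod_{\beta\in S\setminus S'}\lambda_\beta .
$$
The quantity $W$ depends on $N$, but $a$ does not. No symmetry of $\pi$ is assumed.

**Lemma 6.** Fix $N\in[T,2T)$, a pattern $S$, and a color $c$. Let $\mathcal F$ be a family of patterns such that, for each $S'\in\mathcal F$, the set $S\triangle S'$ contains a block of color $c$ and no third pattern lies between $S$ and $S'$. If
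$$
\max_\theta R_N(\theta,\pi)<\frac{\delta_c}{24}\sum_{S'\in\mathcal F}W(S,S'), \tag{9}
$$
then $a(S')W(S',S)<a(S)W(S,S')$ for some $S'\in\mathcal F$.

*Proof.* Suppose that the conclusion fails. Let $\theta$ have the least prior mass in $\Theta_S$.

For $S'\in\mathcal F$, form $\theta'\in\Theta_{S'}$ from $\theta$ by deleting the marks in the blocks of $S'\setminus S$ and inserting one mark in each block of $S\setminus S'$. There are $\prod_{\beta\in S\setminus S'}J_\beta$ choices. Let $D$ be the set of coordinates where $\theta$ and $\theta'$ differ. Let $E_{\theta'}$ be the event that the set of hidden coordinates is exactly $D$.

These events are disjoint as $S'$ and $\theta'$ vary. Under $\theta$,
$$
P(E_{\theta'})\ge(1-\tau)\prod_{\beta\in S'\setminus S}b_\beta\prod_{\beta\in S\setminus S'}\frac{b_\beta\lambda_\beta}{J_\beta}.
$$
Their union therefore has probability at least $\frac12\sum_{S'\in\mathcal F}W(S,S')$.

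The set $D$ has one coordinate in each block of $S\triangle S'$. On $E_{\theta'}$, every parameter with positive likelihood agrees with $\theta$ outside $D$, so its pattern lies between $S$ and $S'$. Hence only $\theta$ and $\theta'$ have positive likelihood.

A hidden coordinate in block $\beta$ contributes to the likelihood a factor that is $e^{s_\beta N}$ times larger when it is marked. The posterior odds thus satisfy
$$
\frac{\pi(\theta'|x)}{\pi(\theta|x)}
\ge\frac{a(S')}{a(S)}\cdot
\frac{\prod_{\beta\in S'\setminus S}J_\beta e^{-s_\beta N}}{\prod_{\beta\in S\setminus S'}J_\beta e^{-s_\beta N}}
=\frac{a(S')W(S',S)}{a(S)W(S,S')}\ge1 .
$$

Take $j\in D$ of color $c$, and consider the event that the $j$-th entry of the next observation is $0$. Either its true probability is $\delta_c$ and its predictive probability is at most $\delta_c/2$, or its true probability is $0$ and its predictive probability is at least $\delta_c/2$. In both cases,
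$$
\sum_y\left(\sqrt{p(y|\theta)}-\sqrt{p_\pi(y|x)}\right)^2\ge(1-2^{-1/2})^2\delta_c\ge\frac{\delta_c}{12}. \tag{10}
$$
The Kullback–Leibler divergence is at least the left side of (10). Integrating over the union of the events $E_{\theta'}$ contradicts (9). $\square$

In part 2) of the next theorem, the definitions in (1) are used on a countable set.

**Theorem 2.** There is an absolute constant $\alpha>0$ with the following properties.

1) For every sufficiently large $n$, there is a finite model on a finite set such that every full prior $\pi$ satisfies
$$
\max_\theta R_N(\theta,\pi)\ge\alpha\,(\log n)\left(V_N+n^{-4/5}\right)
$$
for some $N$ with $n/32\le N<n$. The same holds for predictive densities obtained, for all $N<n$, as limits of Bayesian predictive densities along one sequence of full priors.

2) There is a countable model on a countable set with $V_N\to0$ such that every prior that is positive at all points satisfies
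$$
\sup_\theta R_N(\theta,\pi)\ge\alpha\,(\log N)\left(V_N+\frac1N\right)
$$
for infinitely many $N$. For any other prior on this model, the Bayesian predictive density is undefined for some possible data.

*Proof.* 1) Let $m$ be the largest integer with $2T\le n$, and take the model above. Then $T>n/32$ and $m\asymp\log n$. We claim that every full prior satisfies
$$
\max_\theta R_N(\theta,\pi)\ge\frac{m\,v(N)}{100} \tag{11}
$$
for some sample size in (4). Suppose not. We apply Lemma 6 in three ways.

First, let $S$ be a nonempty word with last letter $c$, and let $S'$ be the word obtained by deleting that letter. Take $N=N_c$ and $\mathcal F=\{S'\}$. Here $W(S,S')=b\lambda_c(N_c)$ and $W(S',S)=b$. The right side of (9) is $(1+o(1))m\,v(N_c)/48$, so (9) holds. We obtain $a(S')<\lambda_c(N_c)a(S)$. Iterating $2h$ times and using (5) gives
$$
a(\emptyset)\le(1+o(1))(m/2)^{2h}a(S)\qquad\text{for every complete word }S. \tag{12}
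$$

Second, let $S$ be a link. Take $N=N'$ and $c=0$, and let $\mathcal F$ consist of the $m^h$ complete words that are partners of $S$. Lemma 4 shows that Lemma 6 applies. By (5),
$$
W(S,S')=(1+o(1))\,b_0b^hAm,\qquad W(S',S)=(1+o(1))\,b_0b^hAm^h .
$$
The right side of (9) is $(1+o(1))m\,v(N')/24$. Hence, for every link $S$, there is a complete word $S'$ with
$$
a(S')\le(1+o(1))\,m^{1-h}a(S). \tag{13}
$$

Third, let $S=\emptyset$. Take $N=N''$ and $c=0$, and let $\mathcal F$ consist of all $m^h$ links. By (5),
$$
W(\emptyset,S')=b_0b^h,\qquad W(S',\emptyset)=(1+o(1))\,b_0b^hm^{h-2}.
$$
The right side of (9) is $(1+o(1))m\,v(N'')/24$. Hence there is a link $S'$ with
$$
a(S')\le(1+o(1))\,m^{2-h}a(\emptyset). \tag{14}
$$

Apply (13) to the link in (14), and then apply (12) to the resulting complete word. Since $4^h\ge m^4$,
$$
a(\emptyset)\le(1+o(1))\,m^34^{-h}a(\emptyset)\le\frac{1+o(1)}{m}\,a(\emptyset).
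$$
This is impossible because $a(\emptyset)>0$. Thus (11) holds. Together with Lemma 5 and (7), it gives the stated inequality.

For limits, note that there are only finitely many pairs $(N,\theta)$ in (11). Along any sequence of full priors, one pair satisfies the inequality infinitely often. The map $q\mapsto R_N(\theta,q)\in[0,\infty]$ is continuous, so the inequality passes to the limit.

2) Take the models $\Theta^{(k)}$ constructed with $m=m_k$, and let $T_k=2^{4m_k}$. Choose $m_1<m_2<\cdots$ large and increasing so fast that
$$
2^{-m_k/2}\le T_i^{-4/5},\qquad\log|\Theta^{(i)}|\le T_k^{1/5}\qquad(i<k). \tag{15}
$$
Place these models on disjoint alphabets, and let $\Theta$ be their union. Write $V_N^{(k)}$ for the minimax risk of the $k$-th component. One observation identifies the component, so $V_N\le\sup_kV_N^{(k)}$ for $N\ge1$.

For a finite model, the uniform prior shows that $V_{0,N+1}\le\log|\Theta|$. Lemmas 1 and 5 therefore give
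$$
V_N^{(k)}\le\min\left\{2^{-m_k/2},\ \frac{\log|\Theta^{(k)}|}{N+1}\right\}. \tag{16}
$$
It follows that $V_N\to0$.

Let $\pi$ be positive at every point. For data from the $k$-th component and $N\ge1$, its predictive density equals that of $\pi$ conditioned on $\Theta^{(k)}$. Thus (11), with $m=m_k$, holds for some sample size $N\in[T_k,2T_k)$ of that component.

At this $N$, (15), (16) and (7) show that every other component has minimax risk at most $T_k^{-4/5}\le v(N)$. With Lemma 5, this gives $V_N+1/N=O(v(N))$. Since $m_k\asymp\log N$, the required inequality holds at one sample size for each $k$.

Finally, each parameter produces with positive probability an observation that no other parameter can produce. If $\pi$ vanishes at that parameter, the posterior after this observation is undefined. $\square$

Theorems 1 and 2 together give $\kappa_n\asymp\log n$.

## 4 Discussions

Theorem 2 shows that the dependence of latent information priors on the context affects the order of the risk. Taking limits of Bayesian predictive densities gives exact minimaxity in each separate context, but it does not remove this loss.

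The failure is not caused by the unboundedness of the logarithmic loss. The proof uses only the lower bound (10). Hence Theorem 2 remains true when its left sides are replaced by the squared Hellinger risk, while $V_N$ remains the Kullback–Leibler minimax risk.

The results concern the worst case over models, and priors supported on the model. The prior in Theorem 1 depends on $n$ and is not explicit. The alphabets in Theorem 2 grow very rapidly with $n$, and we have not determined the order of the loss for a fixed alphabet.

The sample sizes in (4) are all $T(1+o(1))$, and the construction relies on the risk falling steeply across this short range. It therefore gives no lower bound for models whose minimax risk behaves like a power of $N$.
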